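# Network sizes for symmetry-induced heteroclinic switching between (quasi)periodic chimeras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Six indistinguishable phase oscillators can switch between weak chimeras along an attracting heteroclinic cycle. We determine every number $N$ of oscillators for which this is possible. Here the chimeras are hyperbolic equilibria, periodic orbits, or quasiperiodic tori of the phase differences, and the attracting cycle must survive all small perturbations that respect a transitive symmetry group of permutations and phase shifts. Such a cycle exists if and only if $N\geq4$ and $N$ is either not a safe prime or one of $7,11,23$. Thus four oscillators suffice, while $5,47,59,83,\dots$ do not, whatever the order of their interactions. The obstruction uses the classification of finite simple groups.

---

Identical oscillators in equivalent positions of a network need not share a frequency. Invariant sets on which some, but not all, of them are frequency synchronized are known as weak chimeras [1]. Bick [2] showed that saddle weak chimeras can form a heteroclinic cycle, so that the fast and slow parts of the network change over time. His cycle involves six oscillators, is robust to symmetric perturbations [3], and is asymptotically stable [4]. Related results include cycles for nine oscillators [3], heteroclinic networks for eight [4], a heteroclinic attractor within one of two modules of five [1], and numerical evidence for rings of six populations [5]. They leave open whether six oscillators are needed, and whether switching requires a division into equal populations, which a prime number of oscillators does not permit.

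In this article we answer both questions for cycles between (quasi)periodic chimeras that owe their robustness to symmetry. First, we give an explicit ring of four oscillators with an attracting cycle. Second, we isolate a mechanism that needs no populations and works for most primes. Third, we prove that no mechanism works for the remaining sizes. Apart from $N\le3$, these are *safe primes*, that is, primes $2\ell+1$ with $\ell$ prime. Reading off robust cycles from isotropy subgroups is a classical idea [6,7], and groups that admit certain types of cycles have been classified in low dimension [8]. Here the saddles must also carry distinct frequencies, which restricts their isotropy.

We consider smooth equations $\dot\theta=X(\theta)$ on $\mathbf T^N$, where $\mathbf T=\mathbb R/2\pi\mathbb Z$. Let $X$ be equivariant under a closed group $G\subset\mathbf T^N\rtimes\mathbf S_N$ that contains the common phase shift $\mathbf T$. Its elements permute the oscillators and may shift their phases individually. The oscillators are *indistinguishable* if the image $P$ of $G$ in $\mathbf S_N$ is transitive. (In all our examples, $G$ even contains a transitive group of pure permutations.) If $L$ is the identity component of $G$, then the phase differences evolve on the torus $Q=\mathbf T^N/L$, with finite symmetry group $\Gamma=G/L$. The *isotropy* of a point of $Q$ is its stabilizer in $\Gamma$. It is constant along trajectories, and the fixed point set $\mathrm{Fix}(\Sigma)$ of any subgroup $\Sigma$ is invariant.

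A *saddle* is an equilibrium, periodic orbit, or quasiperiodic torus in $Q$ that is normally hyperbolic, with both stable and unstable directions. The isotropy and the frequencies $\Omega_k=\lim_{t\to\infty}\theta_k(t)/t$ are constant on a saddle. It is a *weak chimera* if $\Omega_i=\Omega_j\neq\Omega_k$ for some distinct $i,j,k$. A *heteroclinic cycle* is a compact invariant set consisting of saddles $A_1,\dots,A_m$, $m\ge2$, and trajectories from each to the next in cyclic order. It is *robustly attracting* if, for every $G$-equivariant vector field sufficiently $C^1$-close to $X$, the continuations of the saddles are joined in an asymptotically stable cycle.

Call $N$ *exceptional* if $N\leq3$ or if $N$ is a safe prime other than $7,11,23$.

**Theorem.**

*(a) If $N$ is not exceptional, some network of $N$ indistinguishable oscillators has a robustly attracting heteroclinic cycle between weak chimeras. Along it, a fixed set of oscillators is alternately faster and slower than the rest. One can take $G=\mathbf T\times P$ for $N\geq6$, but not for $N=4$.*

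*(b) If $N$ is exceptional, no network of $N$ indistinguishable oscillators has a robustly attracting heteroclinic cycle between weak chimeras. Such a cycle requires $P=\mathrm{PSL}_3(2)$ if $N=7$, $P=\mathrm{PSL}_2(11)$ or $M_{11}$ if $N=11$, and $P=M_{23}$ if $N=23$.*

We use a standard stability test: a compact invariant set $C$ is asymptotically stable if it has a compact neighborhood $U$ such that every point whose past stays in $U$ belongs to $C$. Indeed, suppose trajectories starting ever closer to $C$ left some smaller compact neighborhood. A limit of their first exit points would violate the hypothesis. So $C$ is Lyapunov stable, and the $\omega$-limit sets of nearby points lie in $U$, hence in $C$.

***A heteroclinic cycle of four oscillators.—*** With indices modulo four and $\psi_k=\theta_{k+2}-\theta_k$, consider the ring

$$
\dot\theta_k=\omega-r\sin 2\psi_k-\sin\psi_{k+1}\cos(\psi_k+\alpha),\tag{1}
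$$

where $0<2r<\cos\alpha<1$. As in [2], the coupling combines a second harmonic with a sinusoidal nonpairwise term. Let $G$ be generated by the rotation of the ring, separate phase shifts of the pairs $\{1,3\}$ and $\{2,4\}$, and

$$
\kappa(\theta)=(\theta_3-\tfrac\pi2,\ \theta_2,\ \theta_1+\tfrac\pi2,\ \theta_4).
$$

Substitution shows that these are symmetries of (1). In the coordinates $x=\psi_1$, $y=\psi_2$ on $Q$, we have $\dot x=h_1\cos x$ and $\dot y=h_2\cos y$, where

$$
h_1=4r\sin x+2\cos\alpha\sin y,\qquad h_2=4r\sin y-2\cos\alpha\sin x.\tag{2}
$$

The map $\kappa$ acts as $x\mapsto\pi-x$, and a conjugate acts as $y\mapsto\pi-y$. Hence the four circles that form $C=\{\cos x\cos y=0\}$ are invariant for every $G$-equivariant vector field. A $C^1$-small equivariant perturbation therefore only changes $h_1,h_2$ by uniformly small amounts. We check the saddles, the connections, and stability in turn.

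First, the four points with $(\sin x,\sin y)=(a,b)\in\{\pm1\}^2$ are equilibria with eigenvalues $-4r\pm2\cos\alpha$. They are saddle weak chimeras, since

$$
\Omega_1=\Omega_3=\omega+ab\sin\alpha,\qquad\Omega_2=\Omega_4=\omega-ab\sin\alpha .
$$

Second, $h_2$ has the sign of $-a$ on the circle $\sin x=a$, and $h_1$ has the sign of $b$ on the circle $\sin y=b$. So $C$ is the cycle

$$
(1,1)\to(1,-1)\to(-1,-1)\to(-1,1)\to(1,1),
$$

and the faster pair changes at every step.

Third, off $C$ we have

$$
\tfrac{d}{dt}\log|\cos x\cos y|=-h_1\sin x-h_2\sin y=-4r(\sin^2x+\sin^2y),
$$

which is below $-2r$ near $C$. No point outside $C$ can thus have its whole past near $C$, and the stability test applies. All the strict inequalities persist, so $C$ is robustly attracting.

***Two commuting symmetries induce switching.—*** For larger networks we take $G=\mathbf T\times P$ with $P$ transitive. Write $\mathbf 1_O$ for the indicator vector of a set $O$ of oscillators, and $\mathbf 1=(1,\dots,1)$. Let $\Sigma=\Sigma_1\times\Sigma_2\subset P$, and let $J$ be a nonempty set of oscillators, each fixed by $\Sigma$. Suppose that:

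**(C1)** $\Sigma$ has at least three orbits, and each $\Sigma_i$ has more orbits than $\Sigma$.

**(C2)** The only $\gamma\in P$ that satisfy

$$
\mathbf 1_{\gamma O}-\mathbf 1_O\in\mathrm{span}(\mathbf 1,\mathbf 1_J,\mathbf 1_{\gamma J})\quad\text{for all $\Sigma$-orbits }O\tag{3}
$$

are the elements of $\Sigma$.

We show that some $G$-equivariant network then has a robustly attracting cycle on which $J$ is alternately faster and slower than its complement. There are three steps. We find a circle along which $J$ can drift without changing the isotropy, place a cycle in a tube around it, and prove robust stability.

First, choose $\theta^0\in\mathbf T^N$ constant on $\Sigma$-orbits, and let $K=\{\theta^0+s\mathbf 1_J: s\in\mathbf T\}\subset Q$. If $\gamma K$ meets $K$, then $\gamma\theta^0-\theta^0$ lies in the subtorus tangent to $\mathrm{span}(\mathbf 1,\mathbf 1_J,\mathbf 1_{\gamma J})$. For $\gamma\notin\Sigma$, condition (C2) shows that this confines $\theta^0$ to a proper closed subgroup of the torus of possible choices. So for almost every $\theta^0$, the circle $K$ misses all its images under $P\setminus\Sigma$. For small $\eta>0$, so does the embedded $\Sigma$-invariant tube

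$$
\theta=\theta^0+s\mathbf 1_J+\eta v,\qquad v\perp\mathbf 1,\mathbf 1_J,\quad|v|\leq3 .
$$

Let $E_i$ be the space of $\Sigma_i$-fixed vectors orthogonal to all $\Sigma$-fixed vectors. The spaces $E_1,E_2$ are $\Sigma$-invariant, and they are orthogonal because averaging over $\Sigma_1$ commutes with averaging over $\Sigma_2$. By (C1) they are nonzero, and there is a $\Sigma$-fixed unit vector $e\perp\mathbf 1,\mathbf 1_J$. Decompose orthogonally

$$
v=ze+u_1+u_2+w,\qquad u_i\in E_i .
$$

Let $w'$ be the part of $w$ orthogonal to all $\Sigma$-fixed vectors. Within the tube, the fixed point sets of $\Sigma_1$ and $\Sigma_2$ are

$$
F_1=\{u_2=0,\ w'=0\},\qquad F_2=\{u_1=0,\ w'=0\}.
$$

Second, put $d=1-z^2-|u_1|^2-|u_2|^2$ and define the $\Sigma$-equivariant system

$$
\begin{aligned}
\dot s&=z,\qquad\dot w=-3w,\\
\dot z&=zd+(\tfrac z2-1)|u_1|^2+(\tfrac z2+1)|u_2|^2,\\
\dot u_1&=\lambda_1u_1,\qquad\lambda_1=d+z-\tfrac12z^2-|u_2|^2,\\
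\dot u_2&=\lambda_2u_2,\qquad\lambda_2=d-z-\tfrac12z^2-|u_1|^2 .
\end{aligned}\tag{4}
$$

This is a two-saddle cycle of the kind known from mode interactions [6], made to drive the drift of $J$. Multiply (4) by a smooth cutoff in $|v|$ that equals one for $|v|\leq2$ and vanishes near $|v|=3$. Transport it to the images of the tube under $P$, and extend it by zero. Lifting orthogonally to $\mathbf 1$ and adding $\omega\mathbf 1$ gives a $G$-equivariant vector field $X$.

The circles $A_\pm=\{v=\pm e\}$ are hyperbolic periodic orbits. At $A_+$ the exponents in the directions $z,u_1,u_2,w$ are $-2,\frac12,-\frac32,-3$. At $A_-$ the roles of $u_1$ and $u_2$ are exchanged. These orbits and their continuations wind around $K$ in opposite directions. Hence they are weak chimeras with two frequencies, and $J$ is faster on $A_+$ and slower on $A_-$.

On $F_1$ we have $\dot d=-2d(1-d)$. So $N_1=F_1\cap\{|d|\le\frac12,\ |w|\leq\frac12\}$ is a trapping region in $F_1$, with attractor $C_1=F_1\cap\{d=0,\ w=0\}$. On $C_1$ we have $\dot z=(\frac z2-1)(1-z^2)$, so every trajectory other than $A_\pm$ runs from $A_+$ to $A_-$. Likewise $C_2\subset N_2\subset F_2$ leads back from $A_-$ to $A_+$.

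Third, let $Y$ be equivariant and $C^1$-close to $X$, and let $C_i(Y)$ be its largest invariant set in $N_i$. Attractors and their attractor–repeller decompositions persist under small perturbations [9], and a hyperbolic periodic orbit remains the only invariant set in its neighborhood. So $C_i(Y)$ lies close to $C_i$ and consists of the continued orbits $A_\pm$ and connections in the same direction as before. Connections exist because $C_1(Y)$ contains the unstable manifold of $A_+$, and $C_2(Y)$ that of $A_-$. Moreover, $C_i(Y)$ contains every point whose past stays in $N_i$.

It remains to apply the stability test to $C_1(Y)\cup C_2(Y)$. On $C_1\cup C_2$ we have $\lambda_1+\lambda_2=-1$ and $\lambda_i\geq-\frac32$. Fix a compact neighborhood $U\subset\{|d|\le\frac12,\ |w|\leq\frac12\}$ of this set on which

$$
\lambda_1+\lambda_2<-\tfrac12,\qquad\lambda_i>-2 .
$$

Since $Y$ preserves $F_1$ and $F_2$, the mean value theorem gives

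$$
|\dot u_i-\lambda_iu_i|\le\varepsilon(|u_i|+|w'|),\qquad|\dot w'+3w'|\leq\varepsilon(|u_i|+|w'|)\tag{5}
$$

for $i=1,2$, with $\varepsilon<\frac18$ if $Y$ is close enough to $X$.

Consider a point whose past stays in $U$. Whenever $|w'|=|u_i|>0$, the ratio $|w'|/|u_i|$ strictly decreases by (5). Also, the set $\{w'=0,\ u_i=0\}$ is invariant. So if $|w'|>|u_i|$ at some time, the same holds at all earlier times. Then $\frac d{dt}\log|w'|\leq-3+2\varepsilon$ at those times, and $w'$ is unbounded in the past, which is impossible. Hence $|w'|\leq\min(|u_1|,|u_2|)$ throughout the past.

If the point is outside $F_1\cup F_2$, then neither $u_i$ vanishes in its past, and (5) yields

$$
\tfrac d{dt}\log(|u_1||u_2|)\leq-\tfrac12+4\varepsilon<0 .
$$

This again contradicts boundedness. So the past lies in $N_1$ or $N_2$, and the point belongs to the cycle. To summarize, (C1) and (C2) give a robustly attracting cycle between weak chimeras.

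***Cycles in larger networks.—*** We now find $P,\Sigma,J$ for every nonexceptional $N\geq6$. Suppose that $\gamma$ satisfies (3). We use three consequences.

(i) *If $\gamma J=J$, then $\gamma$ preserves every $\Sigma$-orbit.* The vector in (3) is then constant with zero sum on both $J$ and its complement.

(ii) *$|J\setminus\gamma J|\leq1$.* For $O=\{j\}$ with $j\in J\setminus\gamma J$, the vector in (3) must be constant on $J\setminus\gamma J$. It equals $-1$ at $j$ and $0$ at the other points of this set.

(iii) *If $J=\{j\}$, then $\gamma$ preserves every orbit $O$ that contains neither $j$ nor $\gamma j$.* By (i) we may assume $\gamma j\neq j$. The vector in (3) is $0$ at $\gamma j$, is $0$ or $1$ at $j$, and is a constant integer elsewhere. Its sum is zero, so it vanishes.

In each of the following cases (C1) is immediate, and we verify (C2). The facts about the groups are standard [10].

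*Composite $N$.* Split the oscillators into $m\geq3$ populations of size $n\geq2$, and take $P=(\mathbf S_n)^m\rtimes\mathbb Z_m$. Let $\Sigma_i$ be generated by a transposition in population $i$, and let $J$ be population three. By (ii), $\gamma J=J$. By (i), $\gamma\in\Sigma$.

*Primes $p$ such that $2\ell$ is a proper divisor of $p-1$ for an odd prime $\ell$.* Label the oscillators by $\mathbb F_p$. Let $\Sigma\cong\mathbb Z_2\times\mathbb Z_\ell$ be the subgroup of order $2\ell$ in $\mathbb F_p^\times$, and take $P=\mathbb F_p\rtimes\Sigma$ and $J=\{0\}$. There are at least three orbits, so $\langle\Sigma,\gamma\rangle$ is intransitive by (iii). Since $\Sigma$ has prime index in $P$, we get $\gamma\in\Sigma$.

*Primes $p=2^n+1\geq17$.* Let $P=\mathrm{PGL}_2(2^n)$ act on the projective line, where it is sharply 3-transitive. Let $\Sigma\cong\mathbb Z_2^2$ consist of the translations by an additive subgroup $B$ of order four, and let $J=\{\infty\}$. If $\gamma$ moved $\infty$, then by (iii) the group $\langle\Sigma,\gamma\rangle$ would have orbits of sizes five and four. It would act faithfully on an orbit of size four, which is impossible since $5\nmid24$. So $\gamma(t)=at+b$, and (i) gives $(a-1)t+b\in B$ for all $t$. Hence $a=1$ and $\gamma\in\Sigma$.

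*$N=7$ and $N=23$.* Let $P$ be the automorphism group $\mathrm{PSL}_3(2)$ of the Fano plane, or the automorphism group $M_{23}$ of the Steiner system $S(4,7,23)$. Let $J$ be a line or a block. Its pointwise stabilizer is $\mathbb Z_2^2$ or $\mathbb Z_2^4$, respectively, and acts regularly on the complement of $J$. Let $\Sigma$ be a subgroup of order four of this stabilizer. Distinct lines share one of their three points, and distinct blocks at most three of their seven. So (ii) gives $\gamma J=J$, and (i) with regularity gives $\gamma\in\Sigma$.

*$N=11$.* Take the sharply 4-transitive group $P=M_{11}$ and a subgroup $\Sigma\cong\mathbb Z_2^2$. Its orbits have sizes $1,2,2,2,4$; let $J$ be the first. By (iii), $\langle\Sigma,\gamma\rangle$ preserves two of the orbits of size two. It acts faithfully on these four points, so it has order four, and $\gamma\in\Sigma$.

Every prime $p\geq7$ that is not safe falls under the second or third case. This proves the existence statements in part (a).

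***Robust cycles need isotropy of composite order.—*** We return to general $G$. Call a finite nonempty family of saddles *robustly complete* if every trajectory on the unstable manifold of a member converges to a member, both for $X$ and for all nearby equivariant vector fields that agree with $X$ near the saddles. An asymptotically stable set contains the unstable manifolds of its saddles. So the saddles of a robustly attracting cycle form such a family.

We claim that *a robustly complete family has a member whose isotropy has composite order.* The proof is a transversality argument in the spirit of equivariant Kupka–Smale theory [11], in two steps.

First, let $A$ be a member, let $x\in W^u(A)\setminus A$ have isotropy $\Sigma$, and let $F$ be the component of $\mathrm{Fix}(\Sigma)$ through $x$. We show that

$$
\text{some member }B\subset F\text{ has }W^u(B)\not\subset F.\tag{6}
$$

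Suppose not. Each member is either disjoint from $F$ or contained in it. In the latter case its unstable directions are tangent to $F$, so a small local stable manifold contains no open subset of $F$. Points that stay near a saddle forever lie on its local stable manifold [12]. We can therefore choose small disjoint compact neighborhoods of the members, with union $U$, such that

$$
Z=\{\text{points of }F\text{ whose future stays in }U\}
$$

is closed and nowhere dense in $F$. No symmetric image of $x$ lies on a saddle, since $x$ is not recurrent in backward time. So we may also assume $\Gamma x\cap U=\emptyset$. Write $x=\Phi^X_T(x_0)$, where $\Phi^X$ is the flow and the past of $x_0$ lies in $U$.

The equivariant vector fields $Y$ that equal $X$ on $U$ and lie in a small open $C^1$-neighborhood of $X$ form a Baire space in the $C^\infty$ topology. They all share the set $Z$ and the past of $x_0$. By robust completeness, the closed sets $\{Y:\Phi^Y_n(x_0)\in Z\}$, for integers $n>T$, cover this space. So one of them has an interior point $Y$.

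Let $y=\Phi^Y_T(x_0)$. It is close to $x$, so $\Gamma y$ misses $U$. The trajectory of $x_0$ meets $\Gamma y$ only at time $T$. Otherwise it would be periodic, although it passes through $y\notin U$ and has its past in $U$.

Given a vector $\xi$ tangent to $F$ at $\Phi^Y_n(x_0)$, choose a vector field supported near $y$ whose value at $\Phi^Y_t(x_0)$, for $0\leq t\leq n$, is $\beta(t)D\Phi^Y_{t-n}\xi$. Here $\beta$ is a narrow bump at $T$ with integral one. Sum the $\Gamma$-images of this field and divide by $|\Sigma|$. For small support, the result vanishes on $U$ and has the same values along the trajectory segment. It lifts orthogonally to a $G$-equivariant field on $\mathbf T^N$.

Adding $\delta$ times this field to $Y$ moves $\Phi_n(x_0)$ by $\delta\xi+O(\delta^2)$. Letting $\xi$ range over a basis, the inverse function theorem shows that small perturbations of $Y$ move $\Phi_n(x_0)$ over an open subset of $F$. This subset lies in $Z$, a contradiction. So (6) holds.

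Second, suppose that every member has isotropy of order one or prime order. By (6), $F\neq Q$, so every point of $W^u(A)\setminus A$ has nontrivial isotropy. This isotropy is contained in that of $A$, and therefore equals it. The same holds for every member. Now the saddle $B$ in (6) is fixed by $\Sigma$, so its isotropy is exactly $\Sigma$. Hence $W^u(B)\subset F$, contradicting (6). This proves the claim.

As a first application, let $N=4$ and $G=\mathbf T\times P$. A weak chimera is then not an equilibrium in $Q$, so its isotropy fixes a nonzero tangent vector and is intransitive. Up to relabeling, the intransitive subgroups of $\mathbf S_4$ of composite order are $\langle(12),(34)\rangle$ and $\mathbf S_3$. The fixed point set of either is a circle through full synchrony, which is an equilibrium. Such a circle contains no saddle weak chimera. This completes part (a).

***From isotropy to safe primes.—*** Weak chimeras need $N\geq3$ by definition, so let $N=p$ be three or a safe prime. By results of Galois and Burnside and the classification of finite simple groups (see [13, Sec. 1]), a transitive group $P$ of prime degree $p$ is one of the following:

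1. a subgroup of $\mathrm{AGL}_1(p)=\mathbb F_p\rtimes\mathbb F_p^\times$;
2. the alternating group $\mathbf A_p$ or the symmetric group $\mathbf S_p$;
3. a group between $\mathrm{PSL}_n(q)$ and $\mathrm{P\Gamma L}_n(q)$, with $p=(q^n-1)/(q-1)$;
4. $\mathrm{PSL}_2(11)$ or $M_{11}$ with $p=11$, or $M_{23}$ with $p=23$.

For $p\leq5$, every $P$ is of type 1 or 2. For $p=2\ell+1>5$, type 3 requires $2\ell=q(1+q+\dots+q^{n-2})$. The second factor cannot equal two, and $q$ is a prime power, so $q=2$. Then $2^{n-1}-1$ and $2^n-1$ are both prime, which forces $n=3$ and $P=\mathrm{PSL}_3(2)$.

By the preceding section, part (b) will thus follow once we show that *for $P$ of type 1 or 2, no saddle weak chimera has isotropy of composite order.*

The group $P$ contains a $p$-cycle $c$, which acts irreducibly on the rational vectors of $V=\{v\in\mathbb R^p:\sum v_i=0\}$. The Lie algebra of $L$ is rational and $P$-invariant, so either $Q$ is a point or $L=\mathbf T$. Only the latter allows saddles. Lift the flow from $Q$ to its universal cover $V$. The lifts of the elements of $\Gamma$ form a group $\tilde\Gamma$ of isometries, with a lattice $\Lambda$ of translations and $\tilde\Gamma/\Lambda=P$.

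A weak chimera has distinct frequencies, so its lifted trajectories are unbounded. Let $\Sigma\subset\tilde\Gamma$ be the isotropy of one of them. It is isomorphic to the isotropy in $Q$ and embeds in $P$. An element of order $p$ has just one fixed point in $V$, which must be an equilibrium. Hence $p\nmid|\Sigma|$. We treat three cases.

First, let $P$ be of type 1. Then $|\Sigma|$ divides $p-1$, so it can be composite only if $|\Sigma|=p-1$. In that case $\Sigma$ has two orbits on the oscillators, and $\mathrm{Fix}(\Sigma)\subset V$ is a line. Put the origin on this line. The conjugates $\sigma c\sigma^{-1}$, $\sigma\in\Sigma$, are $c,c^2,\dots,c^{p-1}$, and these sum to $-1$ on $V$.

The points whose isotropy contains an element of order $p$ are the fixed points of the elements of $\tilde\Gamma$ with linear part $c$. They form a $\tilde\Gamma$-invariant set of equilibria $b+\Lambda'$, where the lattice $\Lambda'=(1-c)^{-1}\Lambda$ is $c$-invariant. Since $\sigma b-b\in\Lambda'$, this set contains

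$$
b-\sum_{\sigma\in\Sigma}\sigma c\sigma^{-1}(\sigma b-b)=-\sum_{\sigma\in\Sigma}\sigma cb .\tag{7}
$$

The right side is fixed by $\Sigma$. So the line covers a circle in $Q$ that contains an equilibrium, and it carries no unbounded trajectory. This settles type 1, and with it $p=3$.

For type 2 with $p\geq5$, we need the structure of $\tilde\Gamma$. Rescale $V$ so that the differences $v_1-v_2$, $v\in\Lambda$, form $\mathbb Z$. By 2-transitivity the same holds for every pair of coordinates. We show that

$$
\Lambda_0:=\mathbb Z^p\cap V\ \subset\ \Lambda\ \subset\ \Lambda_1:=\{v\in V:\text{all }v_i-v_j\in\mathbb Z\}.\tag{8}
$$

Only the first inclusion needs proof. Consider the linear maps $n_{ij}=(ij)-1$. Modulo integer combinations of even permutations, we have

$$
n_{12}+n_{45}=(12)(45)-1\equiv0,\qquad n_{12}+n_{13}+n_{23}=(123)+(132)-2\equiv0,
$$

together with all relabelings. The first relation makes all $n_{ij}$ congruent. Then $2n_{ij}\equiv3n_{ij}\equiv0$, so $n_{ij}\equiv0$. Thus $n_{ij}\Lambda=\mathbb Z(e_i-e_j)$ lies in $\Lambda$, which proves (8).

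The extension $\tilde\Gamma$ of $P$ by $\Lambda$ has a class in the finite group $H^2(P,\Lambda)$, which we compute with standard tools [14]. Its $p$-part injects into $H^2(\langle c\rangle,\Lambda)$, which is zero because $c$ fixes no nonzero vector. For the other primes we may tensor with $R=\mathbb Z[1/p]$. Since $[\Lambda_1:\Lambda_0]=p$, the permutation module splits as

$$
R^p\cong R\oplus(\Lambda\otimes R).\tag{9}
$$

Shapiro's lemma gives $H^2(P,R^p)=H^2(P_1,R)$, where $P_1$ stabilizes one oscillator. For a finite group, $H^2(\,\cdot\,,R)$ is dual to the part of the abelianization prime to $p$. Hence

$$
|H^2(P,\Lambda)|=|P_1^{\rm ab}|/|P^{\rm ab}| .
$$

This equals three for $P=\mathbf A_5$ and one otherwise.

Second, then, suppose that the extension splits, so that $\tilde\Gamma=\Lambda\rtimes P$ after a change of origin. The affine Weyl group $W=\Lambda_0\rtimes\mathbf S_p$ is generated by the reflections in the hyperplanes $v_i-v_j\in\mathbb Z$, and it acts freely off these hyperplanes [15]. By (8), $\tilde\Gamma$ contains every product of two such reflections. Moreover $\Sigma\subset W$, because $W$ is normal of index $p$ in $\Lambda_1\rtimes\mathbf S_p$.

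If $\Sigma\neq1$, the affine space $\mathrm{Fix}(\Sigma)$ is thus covered by the hyperplanes, and so lies in one of them, say $\Pi$. For any other hyperplane $\Pi'$, the set $\Pi\cap\Pi'$ is the fixed point set of a product of two reflections, so it is invariant. A trajectory in $\mathrm{Fix}(\Sigma)$ therefore crosses no hyperplane and is bounded. Hence weak chimeras have $\Sigma=1$. This extends the phase ordering argument for all-to-all coupling [16].

Third, suppose that the extension does not split, so that $P=\mathbf A_5$. An element of order three in $\Sigma$ would split the extension over a Sylow 3-subgroup, and its class would vanish. So the only possibility of composite order is $\Sigma\cong\mathbb Z_2^2$. Then $\mathrm{Fix}(\Sigma)$ is a line, and the chimera is the periodic orbit that it covers. Its normal space is the sum of the three nontrivial characters of $\Sigma$, each preserved by the linearized flow.

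By (9) and Shapiro's lemma, the 2-group $H^1(\Sigma,\Lambda)$ is a summand of $H^1(\Sigma,R^5)=0$. So all finite subgroups of $\tilde\Gamma$ with the same linear parts as $\Sigma$ are conjugate under $\Lambda$. Take an element of $\tilde\Gamma$ whose linear part is a 3-cycle normalizing these linear parts. After composing it with a translation in $\Lambda$, it normalizes $\Sigma$. It then preserves the periodic orbit and permutes the three characters cyclically. All three Floquet multipliers are therefore equal, and the orbit is not a saddle. This completes the proof of the theorem. ∎

***Discussion.—*** The six oscillators of [2] can be reduced to four, but not to five. Six is the minimum when the only symmetries are permutations and the common phase shift. Exceptional sizes have density zero, and there are infinitely many of them exactly if there are infinitely many safe primes.

The obstruction reaches beyond attracting cycles. Since we only used robust completeness, it also excludes robustly attracting heteroclinic networks whose saddles are all weak chimeras. It further excludes cycles between weak chimeras, stable or not, that are robust in the sense of [3]. There, each connection $A_j\to A_{j+1}$ lies in a set $\mathrm{Fix}(\Sigma_j)$ in which $A_{j+1}$ is a sink. The groups $\Sigma_j$ and $\Sigma_{j+1}$ are then distinct nontrivial subgroups of the isotropy of $A_{j+1}$, whose order must be composite.

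The theorem also yields sizes at which higher-order interactions are unavoidable. Suppose that the permutations in $P$ are themselves symmetries, that $P$ is $k$-transitive, and that each Fourier mode of $X_i$ involves at most $k$ oscillators, counting $i$. Any permutation agrees with an element of $P$ on those oscillators, so $X$ is $\mathbf S_N$-equivariant. The sets $\theta_i=\theta_j$ are then invariant, and there are no weak chimeras. By part (b), a robustly attracting cycle between weak chimeras in a permutation-symmetric network thus needs nonpairwise coupling if $N=7$ or $11$. For $N=23$ it needs interactions among at least five oscillators, since $M_{23}$ is 4-transitive.

Our obstruction does not cover chaotic saddles, cycles that also visit states other than weak chimeras, or invariant subspaces that come from the coupling structure rather than from symmetry [1]. Can any of these restore robust switching for five oscillators? Moreover, our cycles exchange the fast and the slow group but keep the groups themselves fixed. Which sizes allow the groups to change as well?
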